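# A Short Proof that SeROAP Is at Least as Accurate as ST-HOSVD for Three-Way Tensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Da Silva, Comon and de Almeida proved that their rank-1 approximation algorithm, SeROAP, is at least as accurate as ST-HOSVD on real or complex three-way tensors. We give a simpler proof: the two outputs can be taken to share two factors, and SeROAP chooses the remaining factor by least squares. As in the original proof, both algorithms use the same mode ordering and the same principal singular triplet of the first unfolding. An example shows that the latter convention cannot be dropped. The inequality extends to every higher order if SeROAP normalizes its projection vectors and the two algorithms make matching choices of singular vectors.**

***Index Terms*—rank-1 approximation; tensor; orthogonal projection.**

## I. Introduction

Rank-1 tensor approximations are the building blocks of deflation methods for the canonical polyadic decomposition [2]. Given $\mathcal T\in\mathbb K^{I_1\times\cdots\times I_N}$, with $\mathbb K=\mathbb R$ or $\mathbb C$, one seeks a tensor $\mathcal X=\boldsymbol x_1\otimes\cdots\otimes\boldsymbol x_N$ that makes the Frobenius norm $\|\mathcal T-\mathcal X\|$ small. Exact minimization is NP-hard already for $N=3$ [3], so iterative methods such as alternating least squares (ALS) are used [4].

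A starting point for these methods can be built from a few singular value decompositions (SVDs). Three constructions are the truncated higher-order SVD (THOSVD) [5], its sequentially truncated variant (ST-HOSVD) [6], and sequential rank-one approximation and projection (SeROAP) [1].

Theorem 1 of [1] states that SeROAP is at least as accurate as ST-HOSVD when $N=3$. Its proof follows an earlier comparison with THOSVD [2, Prop. 4.1]. It expands both errors, splits a Gram matrix into its leading eigencomponent and a positive semidefinite remainder, and concludes with the optimality of the truncated matrix SVD. In [7], Goulart and Comon extend the result to multilinear rank $(1,R,R)$. We have consulted only the abstract of [7], so our comparison of proofs is with [1] and [2].

We compare the outputs themselves. For $N=3$, SeROAP amounts to ST-HOSVD followed by a least squares update of the first factor. Once this is seen, the Gram matrix, its spectral splitting and the best-approximation property of the SVD are all unnecessary. The ingredients are not new. The resemblance between ST-HOSVD and the first phase of SeROAP is noted in [1, Sec. II-C], though the proof there does not use that their last two factors agree. That a least squares update cannot increase the error is the principle behind ALS [4].

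## II. Algorithm Description

The symbols $*$, $\mathsf T$, $\mathsf H$ and $\boxtimes$ denote conjugation, transposition, conjugate transposition and the Kronecker product. The operator $\mathrm{vec}$ stacks columns, and $\|\cdot\|_2$ is the spectral norm.

A *principal triplet* $(\boldsymbol u,\boldsymbol v,\sigma)$ of a matrix $\boldsymbol A$ consists of $\sigma=\|\boldsymbol A\|_2$ and unit vectors with $\boldsymbol A\boldsymbol v=\sigma\boldsymbol u$ and $\boldsymbol u^{\mathsf H}\boldsymbol A=\sigma\boldsymbol v^{\mathsf H}$. We call $\sigma\boldsymbol u\boldsymbol v^{\mathsf H}$ a *principal term* of $\boldsymbol A$.

Until Section V we take $N=3$. Processing the modes in an order $\boldsymbol p$ amounts to relabeling them, which preserves norms, so we write everything for $\boldsymbol p=[1\ 2\ 3]$. Let $\boldsymbol M=\boldsymbol T_{(1)}$ be the unfolding whose $i$-th row is $\mathrm{vec}(\mathcal T(i,:,:))^{\mathsf T}$. For a vector $\boldsymbol x$ and a matrix $\boldsymbol Z$, the tensor $\boldsymbol x\otimes\boldsymbol Z$ unfolds to $\boldsymbol x\,\mathrm{vec}(\boldsymbol Z)^{\mathsf T}$.

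All three algorithms start from one principal triplet $(\boldsymbol u,\boldsymbol v,\sigma)$ of $\boldsymbol M$. The proof in [1] has the same convention, since it uses one vector $\boldsymbol v_{p_1}$ in both error formulas. When $\sigma$ is simple, the triplet is unique up to a phase that does not affect the outputs.

### A. Truncated HOSVD

THOSVD takes principal left singular vectors $\boldsymbol y$ and $\boldsymbol z$ of the other two unfoldings. Its output $\mathcal X^{\rm TH}$ is the orthogonal projection of $\mathcal T$ onto the line spanned by $\boldsymbol u\otimes\boldsymbol y\otimes\boldsymbol z$.

### B. Sequentially truncated HOSVD

ST-HOSVD contracts the first mode with $\boldsymbol u$, which leaves the $I_2\times I_3$ matrix $\boldsymbol C$ given by

$$\mathrm{vec}(\boldsymbol C)^{\mathsf T}=\boldsymbol u^{\mathsf H}\boldsymbol M. \tag{1}$$

It then takes a principal left singular vector $\boldsymbol u_2$ of $\boldsymbol C$ and contracts again. This leaves a row $\boldsymbol u_2^{\mathsf H}\boldsymbol C=\lambda\boldsymbol u_3^{\mathsf T}$, with $\|\boldsymbol u_3\|=1$ and $\lambda=\|\boldsymbol C\|_2$. The output is $\lambda\,\boldsymbol u\otimes\boldsymbol u_2\otimes\boldsymbol u_3$, that is,

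$$\mathcal X^{\rm ST}=\boldsymbol u\otimes\boldsymbol Z,\qquad \boldsymbol Z\text{ a principal term of }\boldsymbol C. \tag{2}$$

By construction $\lambda=\langle\mathcal T,\boldsymbol u\otimes\boldsymbol u_2\otimes\boldsymbol u_3\rangle$, so $\mathcal X^{\rm ST}$ is the orthogonal projection of $\mathcal T$ onto a line, and

$$\|\mathcal T-\mathcal X^{\rm ST}\|^2=\|\mathcal T\|^2-\|\boldsymbol C\|_2^2. \tag{3}$$

In particular, if $\boldsymbol C$ has several principal terms, they all give the same error.

### C. Sequential rank-one approximation and projection

SeROAP forms the $I_2\times I_3$ matrix $\boldsymbol S$ with $\mathrm{vec}(\boldsymbol S)=\boldsymbol v$ and computes a principal triplet $(\boldsymbol a,\boldsymbol b,\tau)$ of $\boldsymbol S$. Its output has the unfolding

$$\boldsymbol X^{\rm Se}_{(1)}=\boldsymbol M\boldsymbol w\boldsymbol w^{\mathsf H},\qquad \boldsymbol w=\boldsymbol b^*\boxtimes\boldsymbol a=\mathrm{vec}(\boldsymbol a\boldsymbol b^{\mathsf H}). \tag{4}$$

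Since $\|\boldsymbol w\|=1$, this projects each row of $\boldsymbol M$ orthogonally onto the line spanned by $\boldsymbol w^{\mathsf H}$.

## III. Theoretical Analysis

**Theorem 1** ([1, Thm. 1])**.** *Let $\mathcal T\in\mathbb K^{I_1\times I_2\times I_3}$, with $\mathbb K=\mathbb R$ or $\mathbb C$, and let $\boldsymbol p$ be any mode ordering. Run SeROAP and ST-HOSVD with this ordering, starting from the same principal triplet of $\boldsymbol T_{(p_1)}$. Then*

$$\|\mathcal T-\mathcal X^{\rm Se}\|\le\|\mathcal T-\mathcal X^{\rm ST}\|.$$

*Proof.* Since $\boldsymbol u^{\mathsf H}\boldsymbol M=\sigma\boldsymbol v^{\mathsf H}$, equation (1) gives $\boldsymbol C=\sigma\boldsymbol S^*$. Hence $\sigma\tau(\boldsymbol a\boldsymbol b^{\mathsf H})^*$ is a principal term of $\boldsymbol C$, and by (3) we may suppose that it is the one kept by ST-HOSVD. Unfolding (2) gives

$$\boldsymbol X^{\rm ST}_{(1)}=\sigma\tau\,\boldsymbol u\boldsymbol w^{\mathsf H}.$$

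Thus ST-HOSVD replaces each row of $\boldsymbol M$ by *some* multiple of $\boldsymbol w^{\mathsf H}$, whereas by (4) SeROAP replaces it by the *closest* multiple of $\boldsymbol w^{\mathsf H}$. Summing the squared distances over the rows gives the result. $\square$

Equation (3) is needed only when the largest singular value of $\boldsymbol S$ is repeated and the two algorithms break this tie differently.

Applying Pythagoras' theorem in each row also gives the exact gain:

$$\|\mathcal T-\mathcal X^{\rm ST}\|^2-\|\mathcal T-\mathcal X^{\rm Se}\|^2=\|\boldsymbol M\boldsymbol w-\sigma\tau\boldsymbol u\|^2. \tag{5}$$

In [1], the comparison with THOSVD is deduced from [6, Thm. 7.2]. The case needed here has a direct proof.

**Corollary 2** ([1, Cor. 2], [2, Prop. 4.1])**.** *In the setting of Theorem 1, suppose that THOSVD uses the same vector $\boldsymbol u$ in mode $p_1$. Then*

$$\|\mathcal T-\mathcal X^{\rm Se}\|\le\|\mathcal T-\mathcal X^{\rm TH}\|.$$

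*Proof.* We have $\langle\mathcal T,\boldsymbol u\otimes\boldsymbol y\otimes\boldsymbol z\rangle=\boldsymbol y^{\mathsf H}\boldsymbol C\boldsymbol z^*$, so

$$\|\mathcal T-\mathcal X^{\rm TH}\|^2=\|\mathcal T\|^2-|\boldsymbol y^{\mathsf H}\boldsymbol C\boldsymbol z^*|^2\ge\|\mathcal T\|^2-\|\boldsymbol C\|_2^2 .$$

Now apply (3) and Theorem 1. $\square$

## IV. Numerical Examples

Consider the $2\times2\times2$ tensors with unfoldings

$$\boldsymbol M_1=\begin{bmatrix}4&0&0&2\\1&0&0&-2\end{bmatrix},\qquad \boldsymbol M_2=\begin{bmatrix}4&0&0&3\\0&5&0&0\end{bmatrix}.$$

Each matrix has orthogonal rows, so the standard basis vectors $\boldsymbol e_1,\boldsymbol e_2$ are left singular vectors.

The first tensor shows that the inequality can be strict. Here $\boldsymbol u=\boldsymbol e_1$, $\boldsymbol w=[1\ 0\ 0\ 0]^{\mathsf T}$, $\sigma\tau=4$ and $\boldsymbol M_1\boldsymbol w=[4\ 1]^{\mathsf T}$. The squared errors are $9$ for ST-HOSVD and $8$ for SeROAP, in agreement with (5).

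The second shows that the common first triplet cannot be dropped. Here $\sigma=5$ is a double singular value. ST-HOSVD started from $\boldsymbol u=\boldsymbol e_2$ has squared error $25$. SeROAP started from $\boldsymbol v=\frac15[4\ 0\ 0\ 3]^{\mathsf T}$, which belongs to a different principal triplet, has squared error $34$.

## V. Discussion on Higher-Order Tensors

No guarantee is claimed in [1] for $N\ge4$. One can be obtained by keeping every step of the second phase an orthogonal projection. This section is not needed for Theorem 1.

Let $\mathcal T\neq0$ have order $N\ge3$, and relabel its modes in processing order. Put $\boldsymbol S_1=\boldsymbol T_{(1)}$, with earlier indices varying fastest along each row. For $1\le n\le N-1$, let $(\boldsymbol u_n,\boldsymbol v_n,\sigma_n)$ now denote a principal triplet of $\boldsymbol S_n$, and let $\boldsymbol S_{n+1}$ be the matrix with $I_{n+1}$ rows such that $\mathrm{vec}(\boldsymbol S_{n+1})=\boldsymbol v_n$. All $\sigma_n$ are positive.

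Starting from $\boldsymbol w_{N-1}=\boldsymbol v_{N-1}$, compute for decreasing $n$

$$\boldsymbol X_n=\boldsymbol S_n\boldsymbol w_n\boldsymbol w_n^{\mathsf H},\qquad \boldsymbol w_{n-1}=\mathrm{vec}(\boldsymbol X_n)/\|\boldsymbol X_n\|, \tag{6}$$

and stop at $\boldsymbol X_1$. Since $\mathrm{vec}(\boldsymbol X_n)=\boldsymbol w_n^*\boxtimes(\boldsymbol S_n\boldsymbol w_n)$, the matrix $\boldsymbol X_1$ is the unfolding of a rank-1 tensor. We call this procedure *normalized SeROAP*. Algorithm 1 of [1], as printed, omits the division in (6) for $2\le n\le N-2$, so the two procedures coincide for $N=3$.

By repeated use of $\boldsymbol u_n^{\mathsf H}\boldsymbol S_n=\sigma_n\boldsymbol v_n^{\mathsf H}$, ST-HOSVD may take $\boldsymbol u_1,\boldsymbol u_2^*,\boldsymbol u_3,\boldsymbol u_4^*,\ldots$ as its first $N-1$ factors. The $n$-th matrix it processes is then $\sigma_1\cdots\sigma_{n-1}\boldsymbol S_n$ for odd $n$, and the conjugate of that matrix for even $n$. We call these the *matching choices*. They are forced, up to phases, when every $\sigma_n$ is simple.

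**Proposition 3.** *For every nonzero real or complex tensor of order $N\ge3$, the error of normalized SeROAP is at most that of ST-HOSVD run with the same mode ordering and matching choices.*

*Proof.* Both outputs are orthogonal projections of $\mathcal T$, so the one with the larger norm has the smaller error. The output of ST-HOSVD has norm $\sigma_1\cdots\sigma_{N-1}$.

In (6), $\|\boldsymbol X_{N-1}\|=\sigma_{N-1}>0$. Let $n\le N-2$ and suppose that $\boldsymbol X_{n+1}\ne0$. As $\boldsymbol X_{n+1}$ is an orthogonal projection of $\boldsymbol S_{n+1}$,

$$\boldsymbol v_n^{\mathsf H}\boldsymbol w_n=\frac{\langle\boldsymbol X_{n+1},\boldsymbol S_{n+1}\rangle}{\|\boldsymbol X_{n+1}\|}=\|\boldsymbol X_{n+1}\|.$$

Therefore

$$\|\boldsymbol X_n\|=\|\boldsymbol S_n\boldsymbol w_n\|\ge|\boldsymbol u_n^{\mathsf H}\boldsymbol S_n\boldsymbol w_n|=\sigma_n\|\boldsymbol X_{n+1}\|. \tag{7}$$

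By induction, all divisions in (6) are legitimate and $\|\boldsymbol X_1\|\ge\sigma_1\cdots\sigma_{N-1}$. $\square$

Estimates like (7) are familiar from approximation bounds for related algorithms. See [8], [9, Prop. 3.1] and [10, Lemma 3.1].

The normalization cannot be omitted. Take

$$\mathcal T=\boldsymbol e_1\otimes(4\,\boldsymbol e_1^{\otimes3}+3\,\boldsymbol e_2^{\otimes3}).$$

ST-HOSVD and normalized SeROAP both return $4\,\boldsymbol e_1^{\otimes4}$. Without normalization, $\|\boldsymbol w_1\|=4/5$ and the output is $\frac{64}{25}\boldsymbol e_1^{\otimes4}$, which has a strictly larger error.

## VI. Conclusions

For three-way tensors, with a common mode ordering and first singular triplet, ST-HOSVD and SeROAP can be taken to approximate the rows of the same unfolding by points on the same line. SeROAP picks the nearest points, which proves the theorem of [1] and gives the exact gain (5). For higher orders, the inequality holds for normalized SeROAP under matching choices of singular vectors, and it can fail without normalization.
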